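\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\top}{\mathrm{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf How Much Can a Second Dataset Help PO2PLS?\\ A Lower Bound on the Signal That\\ Maximum Likelihood Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omics datasets are analyzed jointly in the hope that a strong signal in one will expose a weak signal in another. We study how far maximum likelihood in probabilistic two-way orthogonal partial least squares (PO2PLS) achieves this. The datasets $x$ and $y$ are Gaussian, with fixed numbers of components and fixed component variances. Their dimensions $p,q$ diverge with the sample size $N$, with $p/N\to\gamma>0$ and $q/N$ convergent. Suppose that joint and specific loadings are orthogonal. Let $\lambda_j$ be the variance of the $j$th joint component of $x$, in units of the noise variance, and let $\rho_j$ be its correlation with the matching component of $y$. Principal component analysis of $x$ alone needs $\lambda_j>\sqrt\gamma$. We prove that if $\lambda_j<\gamma/(\sqrt\gamma+\rho_j^2)$ for all $j$, then the fitted loadings of $x$ are asymptotically orthogonal to the true joint loadings and the fitted cross-covariance tends to zero, however strong the signal in $y$. Integration therefore lowers the threshold by less than one noise variance. For $q/N\to0$ and correctly specified numbers of components we find the exact threshold, in which $\rho_j^2$ is replaced by the squared multiple correlation with $y$. At some parameter values below it, a single regression step has squared cosine arbitrarily close to $1/2$ with the true loading. The lower bound extends, in matrix form, to oblique loadings and to any fixed number of datasets.
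\end{abstract}

\section{Introduction}

Studies that measure several omics layers on the same subjects often pair a noisy, high dimensional dataset $x$ with a cleaner dataset $y$. Genetic markers and glycan abundances are an example. The part of $x$ that is related to $y$ may be too weak to be seen in $x$ alone. With $p$ variables, $N$ subjects and $p/N\to\gamma$, principal component analysis (PCA) sees a component only if its variance exceeds $\sqrt\gamma$ times the noise variance \citep{BBP,Paul}. One purpose of data integration is to get below this limit.

The PO2PLS method of \citet{PO2PLS} describes $x$ and $y$ by joint and data-specific latent variables. It allows the joint variables of the two datasets to differ, and it estimates all parameters, including the extent of this heterogeneity, by maximum likelihood. Its authors establish asymptotic normality for fixed dimensions and apply the method with $p/N$ above $40$. We ask how much $y$ can help when $p$ is proportional to $N$, and find that the help is bounded however clean $y$ is.

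Several other approaches have been analyzed in this regime. \citet{KZ} compared the Bayes-optimal threshold of a correlated two-view model with partial least squares (PLS) and canonical correlation analysis. The spectral thresholds of PLS were derived by \citet{MZ} and, with data-specific components, by \citet{LC}. For a single component that is invisible in each dataset separately, \citet{Li} and \citet{DHL} gave algorithms that reach the optimal threshold, and the latter proved the information-theoretic lower bound. These results concern spectral, Bayesian or cycle-counting estimators, and they do not describe the maximizer of the likelihood.

For likelihood methods, \citet{HW} obtained consistency and standard errors in probabilistic PLS, but no recovery threshold. Closest in spirit to our conclusion is the finding of \citet{TMZK} that optimizing a joint loss can worsen recovery in a matrix--tensor model. We know of no published threshold for the PO2PLS likelihood. The difficulty is that it is not an eigenvalue problem: the loadings are optimized over two Stiefel manifolds, jointly with the latent covariance that couples them.

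We make three contributions. First, we prove a lower bound on the signal that PO2PLS needs, valid for any fixed numbers of true and fitted components, and we extend it to more than two datasets. Second, under a condition on the loadings or the numbers of components, we show that the bound is exact when the dimension of $y$ diverges but is $o(N)$. Third, we quantify the loss relative to an elementary estimator. Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:designs} evaluates the thresholds for some study designs, and Section~\ref{sec:disc} is a discussion. All proofs are in the Appendix.

\section{PO2PLS in high dimensions: model and thresholds}\label{sec:model}

\subsection{The model}

We observe $N$ independent copies of row vectors $x\in\RR^p$ and $y\in\RR^q$ with
\begin{equation}\label{eq:model}
x=tW^\top+t_\perp W_\perp^\top+e,\qquad y=uC^\top+u_\perp C_\perp^\top+f,\qquad u=tB+h .
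\end{equation}
The vectors $t,t_\perp,u_\perp,h,e,f$ are independent, centered and normal. The first four have sizes $r,r_x,r_y,r$ and diagonal covariance matrices, while $e$ and $f$ have covariances $\sigma_e^2I$ and $\sigma_f^2I$. The matrix $B$ is diagonal. Each loading matrix has orthonormal columns, and $[W\ W_\perp]$ and $[C\ C_\perp]$ have full column rank. We say that the loadings are \emph{orthogonal} if also $W^\top W_\perp=0$ and $C^\top C_\perp=0$.

Throughout,
\[
N,p,q\to\infty,\qquad p/N\to\gamma\in(0,\infty),\qquad q/N\to\gamma_y\in[0,\infty).
\]
The true numbers of components, the true variances, $B$, $W^\top W_\perp$ and $C^\top C_\perp$ are fixed. The true diagonal of $B$ and the true variances of $t,t_\perp,u_\perp$ are positive; $h=0$ is allowed. By rescaling $x$ and $y$ we take the true noise variances to be one. They are still estimated. Write
\[
\Lambda_x=\Cov(x)-I,\qquad \Lambda_y=\Cov(y)-I,\qquad \Sigma_{xy}=\Cov(x,y),
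\]
and let $\lambda_j=\operatorname{Var}(t_j)$, $\mu_j=\operatorname{Var}(u_j)$ and $\rho_j=\operatorname{Corr}(t_j,u_j)$.

The fitted model has fixed numbers of components, which need not be the true ones. Let $\ell(\theta)$ be its log-likelihood. We allow zero latent variances and zero entries in $B$, which does not change the supremum. Let $\ell_0$ be the supremum under $B=0$, that is, the log-likelihood of two separate probabilistic PCA fits. An estimator $\hat\theta$ is a \emph{near maximizer} if $\ell(\hat\theta)\ge\sup\ell-o_P(N)$.

Let $\cS$ be the smallest $\Lambda_x$-invariant subspace that contains the columns of the true $W$. This is their envelope in the sense of \citet{CLC}. It equals their span when $W^\top W_\perp=0$. We measure recovery by the overlap
\[
\cO(\theta)=\tr(P_{\cS}P_\theta),
\]
where $P_\cS$ projects on $\cS$ and $P_\theta$ projects on the span of \emph{all} fitted loadings of $x$, joint and specific. Thus a vanishing overlap cannot be blamed on a joint component being labeled as specific.

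For $\mu>0$ put
\[
g_+(\mu)=\begin{cases}1/\mu,&\gamma_y>0,\\ 1/(1+\mu),&\gamma_y=0,\end{cases}
\qquad\qquad
g_-(\mu)=\frac{(1-\gamma_y/\mu^2)_+}{1+\mu}.
\]
Applying these functions to the nonzero eigenvalues of $\Lambda_y$, define
\begin{equation}\label{eq:tau}
\tau_\pm=\max_{w\in\cS,\ \|w\|=1} w^\top\bigl\{\sqrt\gamma\,\Lambda_x+\Sigma_{xy}\,g_\pm(\Lambda_y)\,\Sigma_{xy}^\top\bigr\}w .
\end{equation}
Then $\tau_-\le\tau_+$, with equality if $\gamma_y=0$. For orthogonal loadings,
\begin{equation}\label{eq:tauorth}
\tau_\pm=\max_{j\le r}\ \lambda_j\bigl\{\sqrt\gamma+\rho_j^2\,\mu_j\,g_\pm(\mu_j)\bigr\}.
\end{equation}

\subsection{A lower bound for maximum likelihood}

The main result says that, for $\tau_+<\gamma$, the likelihood penalizes every approach to the true joint loadings.

\begin{theorem}\label{th:lower}
Suppose that $\tau_+<\gamma$. Then, uniformly in $\theta$,
\begin{equation}\label{eq:main}
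\frac2N\{\ell(\theta)-\ell_0\}\ \le\ -(\gamma-\tau_+)\,\cO(\theta)+o_P(1).
\end{equation}
For every estimator with $\ell(\hat\theta)\ge\ell_0-o_P(N)$, and in particular for every near maximizer, both $\cO(\hat\theta)$ and the norm of the fitted cross-covariance of $x$ and $y$ tend to zero in probability.
\end{theorem}

Since $\mu g_+(\mu)\le1$, the theorem applies to orthogonal loadings whenever
\begin{equation}\label{eq:universal}
\lambda_j<\frac{\gamma}{\sqrt\gamma+\rho_j^2}\qquad\text{for all }j .
\end{equation}
This condition involves neither $\mu_j$, nor $\gamma_y$, nor the specific variances. Its right-hand side exceeds $\sqrt\gamma-\rho_j^2$.

The theorem also covers prediction. The PO2PLS predictor of $y$ is linear in $xP_{\hat\theta}$. For a new subject the covariance of $xP_{\hat\theta}$ with $y$ is $P_{\hat\theta}\Sigma_{xy}$, which tends to zero. The predictor is therefore asymptotically no better than the constant zero.

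\subsection{Sharpness of the bound}

\begin{theorem}\label{th:upper}
Suppose that the fitted numbers of components are the true ones, and that either the loadings are orthogonal or $r_y\ge r-1$. If $\tau_->\gamma$, there is a constant $c>0$ such that every near maximizer has $\cO(\hat\theta)\ge c$ with probability tending to one.
\end{theorem}

\begin{corollary}\label{cor:exact}
Make the assumptions in the first sentence of Theorem~\ref{th:upper}, and let $\gamma_y=0$. The overlap of a near maximizer tends to zero if $\tau_+<\gamma$ and stays away from zero if $\tau_+>\gamma$. For orthogonal loadings, the latter condition is
\[
\lambda_j>\frac{\gamma}{\sqrt\gamma+R_j^2}\quad\text{for some }j,\qquad\text{where }R_j^2=\frac{\rho_j^2\mu_j}{1+\mu_j}.
\]
\end{corollary}

Here $R_j$ is the multiple correlation of $t_j$ with the observed $y$. For $\gamma_y>0$ the two theorems leave a gap. It closes as the signal in $y$ grows, because $\mu g_-(\mu)\to1$. Hence \eqref{eq:universal} is the best possible bound that does not involve $\mu_j$, for every $\gamma$ and $\gamma_y$.

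\subsection{An estimator without a threshold}

The threshold is a property of the estimator. The data do contain information below it, as the following consequence of known results on PCA shows.

\begin{proposition}\label{pr:simple}
Let the loadings be orthogonal, and let $\mu_j>\sqrt{\gamma_y}$ be a simple eigenvalue of $\Lambda_y$. Regress $x$ on the corresponding sample principal component score of $y$. The squared cosine between the vector of coefficients and the $j$th column of $W$ converges in probability to
\[
\frac{\lambda_jR_j^2}{\lambda_jR_j^2+\gamma},\qquad\text{where }R_j^2=\rho_j^2\mu_j\,g_-(\mu_j).
\]
\end{proposition}

The limit is positive for every $\lambda_j>0$. For $r=1$ and $\gamma_y=0$, its value at the PO2PLS threshold is $R_1^2/(\sqrt\gamma+2R_1^2)$, which tends to $1/2$ as $\gamma\to0$.

\subsection{More than two datasets}\label{sec:K}

\citet{PO2PLS} mention a third dataset as a possible extension. Consider a fixed number $K$ of datasets
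\[
x_i=a_iL_i^\top+e_i\in\RR^{p_i},\qquad p_i\to\infty,\qquad p_i/N\to\gamma_i<\infty,
\]
with $x_1=x$ and $\gamma_1=\gamma>0$. The matrix $L_i$ has $d_i$ orthonormal columns. The vector $(a_1,\dots,a_K)$ is centered normal with a fixed covariance $\Lambda$, and the $e_i$ are independent standard normal noise vectors. We fit a model of the same form with $k_i$ components in dataset $i$, estimating the loadings, one noise variance per dataset and an unrestricted latent covariance. Let $\ell_0$ now be the supremum of the log-likelihood when $x$ is independent of the other datasets.

Let $\zeta$ consist of the $a_i$ with $i\ge2$ and $\gamma_i>0$, and of the $x_i$ with $\gamma_i=0$. Put $\Lambda_\zeta=\Cov(\E[x\mid\zeta])$, and assume that it is nonzero. Let $\cS$ be the smallest $\Lambda_x$-invariant subspace containing its range, and let $\tau_+$ be the largest eigenvalue of $\sqrt\gamma\Lambda_x+\Lambda_\zeta$ on $\cS$. For model \eqref{eq:model} these definitions agree with the earlier ones.

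\begin{theorem}\label{th:K}
Theorem~\ref{th:lower} holds in this model, with $y=(x_2,\dots,x_K)$.
\end{theorem}

We always have $\Lambda_\zeta\preceq\Lambda_x$. So if the eigenvalues of $\Lambda_x$ on $\cS$ are below $\gamma/(1+\sqrt\gamma)$, no fixed number of further datasets makes the likelihood find them.

\section{Implications for omics study designs}\label{sec:designs}

Table~\ref{tab} evaluates Corollary~\ref{cor:exact} and Proposition~\ref{pr:simple}. Its last row uses the dimensions of the population cohort of \citet{PO2PLS}, where $N=885$, $p=37819$ and $q=20$. At that ratio, even an arbitrarily informative second dataset lowers the threshold only from $6.54$ to $5.67$, or by $13\%$. The table contains limits, and it says nothing about the actual signal strength in that cohort.

\begin{table}[ht]
\centering
\caption{\textbf{Thresholds for one joint component.} The loadings are orthogonal, $\gamma_y=0$ and $R_1^2=0.9$. The last column is the limiting squared cosine of the estimator in Proposition~\ref{pr:simple} at the PO2PLS threshold.}\label{tab}
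\begin{tabular}{cccc}
\toprule
$\gamma$ & PCA threshold & PO2PLS threshold & Squared cosine of regression\\
\midrule
0.01 & 0.10 & 0.01 & 0.47\\
0.25 & 0.50 & 0.18 & 0.39\\
2 & 1.41 & 0.86 & 0.28\\
20 & 4.47 & 3.72 & 0.14\\
$37819/885$ & 6.54 & 5.75 & 0.11\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The results have a simple interpretation. A fitted component of $x$ can follow the weak signal shared with $y$. It can also follow a leading noise direction of $x$, with the heterogeneity term $h$ absorbing the resulting mismatch between $t$ and $u$. In high dimensions both choices raise the log-likelihood by an amount of order $N$. Below the threshold the second choice beats the first, and it beats every mixture of the two.

A better optimizer cannot repair this. By \eqref{eq:main}, an informative estimate must fit the data worse than the model with $B=0$. Since the EM algorithm increases the likelihood, any run that reaches $\ell_0-o_P(N)$ is uninformative from then on. A run that stops at a lower value may be informative.

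Some questions remain open. We do not locate the threshold between the two bounds when $\gamma_y>0$, and we do not treat the boundary $\tau_+=\gamma$. Above the threshold we show that some part of $\cS$ is recovered, but not which part. Finally, Theorem~\ref{th:lower} makes the likelihood ratio statistic for $B=0$ of order $o_P(N)$. This does not determine the power of the global test, which depends on smaller fluctuations.

\appendix
\section{Appendix: proofs}

We use the notation of Section~\ref{sec:K}; other letters are local to the Appendix. Let $X_i$ be the $i$th data matrix divided by $\sqrt N$. With probability tending to one, the $\|X_i\|$ are bounded by a constant. Put $s_i=\sqrt{\gamma_i}$, $s=s_1$ and $n=\sum_ik_i$. A matrix with $n$ columns is split as $v=[v_1,\dots,v_K]$, and an $n\times n$ matrix into blocks $Q_{ij}$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$.

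\subsection{Reduction of the likelihood}

A fitted covariance has the form $\Omega^{-1/2}(I+V\Theta V^\top)\Omega^{-1/2}$. Here $V=\diag(V_i)$, each $V_i$ has $k_i$ orthonormal columns, $\Theta\succeq0$, and $\Omega$ multiplies block $i$ by the noise precision $\omega_i$. PO2PLS is a submodel with $K=2$. It contains every block diagonal $\Theta$: diagonalize the blocks and take $B=0$. So it has the same $\ell_0$, and Theorem~\ref{th:lower} follows from Theorem~\ref{th:K}.

Put $Z=[X_1V_1,\dots,X_KV_K]$, $H=\Theta(I+\Theta)^{-1}$ and
\[
f(\Theta,Z)=\tr(HZ^\top Z)-\log\det(I+\Theta).
\]
Let $\bar\omega_i=p_i/\|X_i\|_F^2$, which tends to one. Let $\cL(\theta)$ be $2/N$ times the log-likelihood ratio of $\theta$ against $(\Theta,\omega)=(0,\bar\omega)$. Then
\[
\cL(\theta)=f(\Theta,Z\Omega^{1/2})-\sum_ip_i\Bigl(\frac{\omega_i}{\bar\omega_i}-1-\log\frac{\omega_i}{\bar\omega_i}\Bigr).
\]
The first term is at most a constant times $\max_i\omega_i$, minus $\log\det(I+\Theta)$. Since every $p_i\to\infty$, on the set $\{\cL\ge-\gamma k_1\}$ the $\omega_i$ tend to one uniformly and $\Theta$ is bounded. On this set, therefore,
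\begin{equation}\label{eq:red}
\cL(\theta)\le f(\Theta,Z)+o_P(1)\quad\text{uniformly.}
\end{equation}
At $\omega=\bar\omega$, \eqref{eq:red} holds with equality for all $(\Theta,V)$.

The function $f=\tr(HZ^\top Z)+\log\det(I-H)$ is strictly concave in $H$. As in \citet{TB}, its unique maximizer is $\Theta_Z=(Z^\top Z-I)_+$. The maximum $F(Z)$ is the sum of $\phi$ over the singular values of $Z$, where $\phi(z)=z^2-1-2\log z$ for $z\ge1$ and $\phi(z)=0$ otherwise.

We associate with $\Theta$ the matrix $Q=\Theta^2(I+\Theta)^{-1}$. This is a homeomorphism of the positive semidefinite cone. For $\Theta=\Theta_Z$ and $v=ZH$, the singular value decomposition gives
\begin{equation}\label{eq:dual}
v^\top v=Q,\qquad F(Z)=2\langle v,Z\rangle-\tr\Theta-\log\det(I+\Theta).
\end{equation}

\subsection{A finite dimensional problem}

For $Q,\Sigma\succeq0$ let $\Fid(Q,\Sigma)=\tr(Q^{1/2}\Sigma Q^{1/2})^{1/2}$. We use the following standard facts; see \citet{BJL}. If $v^\top v=Q$ and $v$ has at least as many rows as columns, then
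\begin{equation}\label{eq:fid}
2\Fid(Q,\Sigma)=\max_{G^\top G=\Sigma}2\langle v,G\rangle=\inf_{T\succ0}\{\tr(QT^{-1})+\tr(\Sigma T)\}.
\end{equation}
For $Q,\Sigma\succ0$ the infimum is attained at the unique $T\succ0$ with $T\Sigma T=Q$. Both traces then equal $\Fid(Q,\Sigma)$, and the gradients of $2\Fid$ in $Q$ and $\Sigma$ are $T^{-1}$ and $T$. By \eqref{eq:fid}, $\Fid$ is monotone, concave and superadditive in the pair $(Q,\Sigma)$.

For $\Sigma\succeq I$ and $R=\diag(R_i)\succeq0$ define
\[
J(\Theta;\Sigma,R)=2\Fid(Q,\Sigma)+2\sum_i\Fid(Q_{ii},R_i)-\tr\Theta-\log\det(I+\Theta),
\]
and $\Phi(\Sigma,R)=\max_{\Theta\succeq0}J$. For $\Theta\succ0$, the gradient of $\tr\Theta+\log\det(I+\Theta)$ in $Q$ is $I+\Theta^{-1}$.

\begin{lemma}\label{lem:J}
(a) The maximizer of $J$ is unique. It and $\Phi$ are continuous in $(\Sigma,R)$.

(b) If $\Sigma_{1i}=0$ for all $i\ge2$, the maximizer has $\Theta_{1i}=0$ for all $i\ge2$.

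(c) Let $G,\xi$ be $n\times n$ matrices with $G^\top G=\Sigma$ and $\xi_i^\top\xi_i=R_i$. Then $F(G+\xi)\le J(\Theta_{G+\xi};\Sigma,R)$, and the maximum of $F(G+\xi)$ over such pairs is $\Phi(\Sigma,R)$.
\end{lemma}

\begin{proof}
(a) Write $\Sigma=I+A$. From $\pi\sqrt z=\int_0^\infty\log(1+z/t^2)\,dt$ we get
\[
\Fid(Q,\Sigma)-\tr Q^{1/2}=\frac1\pi\int_0^\infty\log\det\bigl\{I+A^{1/2}Q(t^2I+Q)^{-1}A^{1/2}\bigr\}\,dt .
\]
This is concave in $Q$, because $Q(t^2I+Q)^{-1}$ is operator concave. Next consider $2\sqrt z-\vartheta-\log(1+\vartheta)$ as a function of $z=\vartheta^2/(1+\vartheta)$. Its derivative $-1+1/(1+\sqrt{1+\vartheta})$ is strictly decreasing. Hence $J$ is strictly concave in $Q$. It is continuous and tends to $-\infty$ with $\tr Q$, locally uniformly in $(\Sigma,R)$. This proves (a).

(b) Here $J$ is invariant under conjugation of $\Theta$ by $\diag(-I,I,\dots,I)$, so the unique maximizer is too.

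(c) The inequality follows from \eqref{eq:dual} and \eqref{eq:fid}. Conversely, given $\Theta$, put $v=\Theta^{1/2}H^{1/2}$, and choose $G$ and the $\xi_i$ attaining the maxima in \eqref{eq:fid}. For $Z=G+\xi$ we have $2\langle v,Z\rangle-\tr\Theta\le\tr(HZ^\top Z)$, so $J\le f(\Theta,Z)\le F(Z)$.
\end{proof}

For fitted loadings $V$ let $M_i=L_i^\top V_i$ and $M=\diag(M_i)$. These matrices range over the compact set $\{\|M_i\|\le1\text{ for all }i\}$. Put
\[
\Sigma_M=I+M^\top\Lambda M,\qquad R_M=\diag\{\gamma_i(I-M_i^\top M_i)\},
\]
and write $J(\Theta;M)$ and $\Phi(M)$ for the values at $(\Sigma_M,R_M)$. Note that $\Sigma_M$ is the covariance of $(x_1V_1,\dots,x_KV_K)$. In the coordinates given by $L_1$, the matrices $\Lambda_x$, $\Lambda_\zeta$ and the projection $\Pi$ on $\cS$ are fixed, and $\cO(\theta)=\|\Pi M_1\|_F^2$.

\subsection{The limit of the likelihood}

The next two lemmas bound the likelihood from above and below. Outer and inner bounds of this kind for projections of Gaussian data were studied by \citet{MZ22,MZ24}.

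For the upper bound we use a published inequality. Let $\mathcal X$ be a centered symmetric $d\times d$ matrix with jointly Gaussian entries. Let $\varsigma^2=\|\E\mathcal X^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of its entries. For any deterministic $\mathcal K\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:bbvh}
\mathcal X\preceq\mathcal K^{-1}+\E[\mathcal X\mathcal K\mathcal X]+c_0\bigl\{(\upsilon\varsigma)^{1/2}(\log d)^{3/4}+\upsilon t\bigr\}I,
\end{equation}
where $c_0$ is universal. This is the spectrum inclusion theorem of \citet{BBvH}, applied to $\mathcal X-\mathcal K^{-1}-\E[\mathcal X\mathcal K\mathcal X]$. The free model of that matrix is negative semidefinite by the variational formula of \citet{Lehner}.

\begin{lemma}\label{lem:outer}
Uniformly in $V$, $F(Z)\le J(\Theta_Z;M)+o_P(1)$.
\end{lemma}

\begin{proof}
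On $\RR^{N\times n}\oplus\bigoplus_i\RR^{p_i\times k_i}$ define
\[
\mathcal X(v,V)=\bigl([X_1V_1,\dots,X_KV_K],\ (X_i^\top v_i)_i\bigr).
\]
Its quadratic form is $2\langle v,Z\rangle$. Each data entry occurs a bounded number of times in $\mathcal X$, so $d=O(N)$, $\varsigma=O(1)$ and $\upsilon=O(N^{-1/2})$.

Fix $T\succ0$, $D=\diag(D_i)\succ0$ and $\eta>0$, and let $P_i=L_iL_i^\top$. Let $\mathcal K$ act by
\[
v\mapsto vT,\qquad V_i\mapsto(\gamma_i+\eta)^{-1}(I-P_i)V_iD_i+\eta^{-1}P_iV_i .
\]
For orthonormal $V_i$ and $Q=v^\top v$, the quadratic forms of $\mathcal K^{-1}$ and $\E[\mathcal X\mathcal K\mathcal X]$ are, respectively,
\[
\tr(QT^{-1})+\tr(R_MD^{-1})+O(\eta)
\]
and
\[
\tr(\Sigma_MT)+\sum_i\frac{p_i-d_i}{N(\gamma_i+\eta)}\tr(Q_{ii}D_i)+O\Bigl(\frac{\tr Q}{\eta N}\Bigr).
\]
Apply \eqref{eq:bbvh} with $t=\log N$. As $\eta$ is arbitrary, uniformly in $V$ and bounded $v$,
\[
2\langle v,Z\rangle\le\tr(QT^{-1})+\tr(\Sigma_MT)+\tr(QD)+\tr(R_MD^{-1})+o_P(1).
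\]
By \eqref{eq:fid}, the infimum of these four traces over $(T,D)$ is the continuous function $2\Fid(Q,\Sigma_M)+2\sum_i\Fid(Q_{ii},R_{M,i})$. On a compact set of pairs $(Q,M)$, finitely many $(T,D)$ approximate it to any given accuracy. Now use \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:inner}
For fixed $\Theta\succeq0$ and $M$, $\ \sup_Vf(\Theta,Z)\ge J(\Theta;M)-o_P(1)$.
\end{lemma}

\begin{proof}
By continuity we may assume $\Theta\succ0$ and $\|M_i\|<1$. We may also assume that $M_i$ has full column rank. To see this, append to $L_i$ a further $k_i$ orthonormal columns that carry no signal, and append to $M_i$ the rows $\eta I$ with $\eta$ small.

Write $\Sigma=\Sigma_M$, and call $i$ active if $\gamma_i>0$. Define $T\succ0$ by $T\Sigma T=Q$. Define $D_i\succ0$ by $D_iQ_{ii}D_i=R_{M,i}$ for active $i$, and put $D_i=0$ otherwise. Let $\mathcal A(S)$ be the block diagonal matrix with blocks $\gamma_i^{-1}(DTSTD)_{ii}$ for active $i$ and zero otherwise. This linear map preserves the semidefinite order. The active blocks of $\mathcal A(\Sigma)$ are $I-M_i^\top M_i$, so $\mathcal A(\Sigma)\preceq(1-\delta)\Sigma$ for some $\delta>0$. Hence $\mathcal A^l(\Sigma)\to0$.

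Put $G^0_i=X_iL_iM_i$ for active $i$. For the other $i$, fix an orthonormal $V_i$ with $L_i^\top V_i=M_i$ and put $G_i^0=X_iV_i$. The Gram matrix of $G^0$ tends to $\Sigma-\mathcal A(\Sigma)$. For active $i$, the restrictions $\mathcal E_i$ of $X_i$ to the orthogonal complement $L_i^\perp$ have independent $\mathcal N(0,1/N)$ entries and are independent of $G^0$.

\emph{A Krylov basis.} Fix a depth $l_0$, and let $U_0$ be the column space of $G^0$. We construct mutually orthogonal subspaces $U_0,\dots,U_{l_0+1}$ of bounded dimension. For active $i$ we also construct isometries $\iota_i:U_{\le l_0}\to L_i^\perp$ and $\kappa_i:U_l\to U_{l+1}$, the latter with orthogonal ranges for different $i$, such that
\begin{equation}\label{eq:krylov}
\|\mathcal E_i\iota_i-s_iI-\kappa_i\|=o_P(1)\quad\text{on }U_{\le l_0}.
\end{equation}
We use successive Gaussian conditioning, as in \citet{Bolt}. At stage $l$ we have revealed $\mathcal E_i^\top$ on $U_{<l}$ and $\mathcal E_i$ on $\iota_iU_{<l}$, and $\mathcal E_i^\top U_{<l}\subset\iota_iU_{<l}$. The compressions of the $\mathcal E_i$ to the orthogonal complements of these spaces still have independent $\mathcal N(0,1/N)$ entries.

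First reveal the part of $\mathcal E_i^\top|_{U_l}$ orthogonal to $\iota_iU_{<l}$. It equals $s_i\iota_i+o_P(1)$, where $\iota_i|_{U_l}$ is its polar isometry. Then reveal, for all active $i$ together, the parts of $\mathcal E_i\iota_i|_{U_l}$ orthogonal to $U_{\le l}$. They form a Gaussian matrix with $N-O(1)$ rows, which is within $o_P(1)$ of its polar isometry. This defines the $\kappa_i$ and their joint range $U_{l+1}$. For a unit vector $a\in U_l$, the component of $\mathcal E_i\iota_ia$ in $U_{<l}$ is zero, and its component in $U_l$ is $s_ia+o_P(1)$. This proves \eqref{eq:krylov}.

\emph{The loadings.} Put $\xi^l=G^lTD$. Let $G_i^{l+1}=s_i^{-1}\kappa_i\xi_i^l$ for active $i$, and $G_i^{l+1}=0$ otherwise. The columns of $G^l$ lie in $U_l$, and its Gram matrix tends to $\mathcal A^l(\Sigma)-\mathcal A^{l+1}(\Sigma)$. For active $i$ take
\[
V_i=L_iM_i+s_i^{-1}\iota_i\sum_{l\le l_0}\xi_i^l .
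\]
With $G=\sum_{l\le l_0}G^l$, \eqref{eq:krylov} gives $Z=G(I+TD)+G^{l_0+1}+o_P(1)$. Let $N\to\infty$ and then $l_0\to\infty$. The sums of Gram matrices telescope, so $G^\top G\to\Sigma$, $G^{l_0+1}\to0$ and $V_i^\top V_i\to I$. Orthonormalizing $V_i$ therefore has a vanishing effect.

Finally, for $v=GT$,
\[
\tr(HZ^\top Z)\ge2\langle v,Z\rangle-\tr(H^{-1}v^\top v)\longrightarrow2\tr(\Sigma T)+2\tr(QD)-\tr\Theta .
\]
The limit equals $J(\Theta;M)+\log\det(I+\Theta)$.
\end{proof}

\subsection{The cost of overlap}

The main step is to solve the stationarity equation of $J$ in terms of resolvents. Let $\nu$ be the Marchenko--Pastur law on $[0,4]$. Its moments are the Catalan numbers, so
\begin{equation}\label{eq:catalan}
\int\frac{\nu(dz)}{1-z(\alpha-\alpha^2)}=\frac1{1-\alpha},\qquad0\le\alpha<\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:kkt}
Let $\Sigma\succ I$, let each $R_i$ be positive definite or zero, and let $0\prec R_1\preceq\gamma I$. Then the maximizer of $J$ is positive definite. At the maximizer, define $T\succ0$ and $D=\diag(D_i)\succeq0$ by $T\Sigma T=Q$ and $D_iQ_{ii}D_i=R_i$. Then $D\prec I$,
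\begin{equation}\label{eq:bounds}
T_{11}\preceq sD_1^{-1},\qquad(I-D_1)^{-1}\preceq(1+s)D_1^{-1},
\end{equation}
and, with $E=D(I-D)$,
\begin{equation}\label{eq:resolvent}
T=(I-D)^{-1}-\int(\Sigma-zE)^{-1}\,\nu(dz).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Qa=0$ for a unit vector $a$, and let $c>1$ be the smallest eigenvalue of $\Sigma$. By superadditivity,
\[
\Fid(Q+\epsilon^2aa^\top,\Sigma)\ge\Fid(Q,\Sigma-caa^\top)+\epsilon\sqrt c=\Fid(Q,\Sigma)+\epsilon\sqrt c .
\]
The same change of $Q$ raises $\tr\Theta+\log\det(I+\Theta)$ by $2\epsilon+O(\epsilon^2)$. So it raises $J$ for small $\epsilon>0$, and the maximizer must be positive definite.

Stationarity in $Q$ now gives $T^{-1}+D=I+\Theta^{-1}$. Put $\bar D=I-D$. Since $Q^{-1}=(I+\Theta^{-1})\Theta^{-1}$,
\begin{equation}\label{eq:riccati}
(T^{-1}+D)(T^{-1}-\bar D)=T^{-1}\Sigma^{-1}T^{-1}\prec T^{-2}.
\end{equation}
Evaluate this at a unit eigenvector $a$ of $D$ with eigenvalue $\delta$:
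\begin{equation}\label{eq:eig}
(2\delta-1)\,a^\top T^{-1}a<\delta(1-\delta).
\end{equation}
This excludes $\delta\ge1$, so $D\prec I$.

Next, $T_{11}^2\preceq(T^2)_{11}\preceq Q_{11}=D_1^{-1}R_1D_1^{-1}\preceq\gamma D_1^{-2}$. The square root is operator monotone, which gives the first bound in \eqref{eq:bounds}. For an eigenvector $a$ in the first block it follows that $a^\top T^{-1}a\ge1/(a^\top Ta)\ge\delta/s$. If $\delta>1/2$, \eqref{eq:eig} then gives $2\delta-1<s(1-\delta)$, that is, $\delta<(1+s)(1-\delta)$. For $\delta\le1/2$ this inequality is trivial. It is the second bound.

Put $\Psi=\bar D^{-1}-T$. Multiplying \eqref{eq:riccati} by $T$ on both sides gives
\begin{equation}\label{eq:psi}
\Psi-\Psi E\Psi=\Sigma^{-1}.
\end{equation}
In particular $\Psi\succ0$. We claim that $Y=E^{1/2}\Psi E^{1/2}\prec I/2$. As $Y$ vanishes on the kernel of $D$, we may work on the range of $D$. There $D-Y=E^{1/2}TE^{1/2}\succ0$, and
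\begin{align*}
(D-Y)(\bar D-Y)+(\bar D-Y)(D-Y)&=2(E-Y+Y^2)\\
&=2E^{1/2}(I-\Sigma^{-1})E^{1/2}\succ0 .
\end{align*}
Evaluating at the eigenvectors of $\bar D-Y$ shows that $\bar D-Y\succ0$. Adding $D-Y\succ0$ proves the claim.

The matrix $U=E\Psi$ is diagonalizable and has the same eigenvalues as $Y$. By \eqref{eq:psi}, $U-U^2=E\Sigma^{-1}$ and $\Psi=\Sigma^{-1}(I-U)^{-1}$. Applying \eqref{eq:catalan} to $U$ yields
\[
\Psi=\int\Sigma^{-1}(I-zE\Sigma^{-1})^{-1}\nu(dz)=\int(\Sigma-zE)^{-1}\nu(dz).\qedhere
\]
\end{proof}

Let $\Phi_0=\max\{\Phi(M):\Pi M_1=0\}$.

\begin{lemma}\label{lem:cost}
If $\tau_+<\gamma$, then $\Phi(M)\le\Phi_0-(\gamma-\tau_+)\|\Pi M_1\|_F^2$ for all $M$.
\end{lemma}

\begin{proof}
By continuity we may assume $\|M_i\|<1$. Put $m=\Pi M_1$. For $\epsilon\in[0,1]$, let $M^\epsilon$ be $M$ with $M_1$ replaced by $(I-\Pi)M_1+\epsilon m$. Conditioning on $\zeta$ splits the covariance of the scores as
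\[
\Sigma_{M^\epsilon}=\Delta^\epsilon+A^\epsilon,
\]
where $\Delta^\epsilon$ is the conditional covariance and $A^\epsilon\succeq0$ is the covariance of the conditional mean. The matrix $\Delta^\epsilon$ is block diagonal. For $i\ge2$ its block is $I$ if $\gamma_i>0$ and zero if $\gamma_i=0$. Since $\Pi$ commutes with $\Lambda_x$ and $\Pi\Lambda_\zeta=\Lambda_\zeta$,
\[
\Delta_1^\epsilon=\Delta_1^0+\epsilon^2m^\top(\Lambda_x-\Lambda_\zeta)m,\qquad\Delta_1^0\succeq I,\qquad A_{11}^\epsilon=\epsilon^2m^\top\Lambda_\zeta m .
\]
Moreover, $A^\epsilon$ is obtained from $A^1$ by multiplying the first block row and the first block column by $\epsilon$.

Fix $\eta>0$ and let $\psi(\epsilon)=\Phi(\Sigma_{M^\epsilon}+\eta I,R_{M^\epsilon})$. Lemma~\ref{lem:kkt} applies with $\Sigma=\Sigma_{M^\epsilon}+\eta I$. The maximizer is unique, continuous in $\epsilon$ and positive definite, so we may differentiate with the maximizer held fixed. For $\epsilon>0$,
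\begin{equation}\label{eq:deriv}
\frac{\psi'(\epsilon)}{2\epsilon}=\tr\{T_{11}\,m^\top(\Lambda_x-\Lambda_\zeta)m\}+\epsilon^{-2}\tr(A^\epsilon T)_{11}-\gamma\tr(D_1^{-1}m^\top m).
\end{equation}

To bound the middle term, fix $z\in[0,4]$ and put $\Xi=\Delta^\epsilon+\eta I-zE$. This matrix is block diagonal. It is positive definite, because $4E\preceq I$ and $E_i=0$ when $\gamma_i=0$. From $(\Xi+A^\epsilon)^{-1}\preceq\Xi^{-1}$ we get
\[
\tr\bigl\{A^\epsilon(\Sigma-zE)^{-1}\bigr\}_{11}=k_1-\tr\bigl[\Xi_1\{(\Xi+A^\epsilon)^{-1}\}_{11}\bigr]\ge0 .
\]
By \eqref{eq:resolvent} and \eqref{eq:bounds}, therefore,
\[
\tr(A^\epsilon T)_{11}\le\tr\{A_{11}^\epsilon(I-D_1)^{-1}\}\le(1+s)\,\epsilon^2\tr(D_1^{-1}m^\top\Lambda_\zeta m).
\]
Insert this and $T_{11}\preceq sD_1^{-1}$ in \eqref{eq:deriv}. The columns of $m$ lie in $\cS$ and $D_1^{-1}\succeq I$, so
\[
\frac{\psi'(\epsilon)}{2\epsilon}\le\tr\bigl\{D_1^{-1}m^\top(s\Lambda_x+\Lambda_\zeta-\gamma I)m\bigr\}\le-(\gamma-\tau_+)\|m\|_F^2 .
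\]
Integrate over $\epsilon$, let $\eta\to0$, and use $\Phi(M^0)\le\Phi_0$.
\end{proof}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:K}}

Let $\cL_0\ge0$ be the value of $\cL$ that corresponds to $\ell_0$. If $\Pi M_1=0$, then $(\Sigma_M)_{1i}=0$ for $i\ge2$. By Lemma~\ref{lem:J}(b) the maximizing $\Theta$ then makes $x$ independent of the other datasets. Lemma~\ref{lem:inner} thus gives $\cL_0\ge\Phi_0-o_P(1)$.

If $\cL(\theta)<-\gamma k_1$, then \eqref{eq:main} holds because $\cO(\theta)\le k_1$. Otherwise, \eqref{eq:red} and Lemmas~\ref{lem:outer} and~\ref{lem:cost} give, up to uniform $o_P(1)$ terms,
\begin{equation}\label{eq:chain}
\cL(\theta)\le f(\Theta,Z)\le F(Z)\le J(\Theta_Z;M)\le\Phi(M)\le\Phi_0-(\gamma-\tau_+)\cO(\theta).
\end{equation}
This proves \eqref{eq:main}.

Suppose that $\cL(\hat\theta)\ge\cL_0-o_P(1)$. Then $\cO(\hat\theta)\to0$, and every inequality in \eqref{eq:chain} is an equality up to $o_P(1)$. The fitted triple $(\Theta,Z^\top Z,M)$ is tight. In any weak limit $\Pi M_1=0$, and $\Theta$ equals $\Theta_Z$ and maximizes $J(\cdot\,;M)$. By Lemma~\ref{lem:J}(b), $\Theta_{1i}=0$ for $i\ge2$. Since the fitted precisions tend to one, the fitted cross-covariances tend to zero.\qed

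\subsection{Proof of Theorem \ref{th:upper}}

Now $K=2$ and $k_i=d_i$. It suffices to find $M$ and a $\Theta$ of PO2PLS form with $J(\Theta;M)>\Phi_0$. Indeed, by \eqref{eq:red} and Lemmas~\ref{lem:outer} and~\ref{lem:inner}, a near maximizer then has $\Phi(\hat M)\ge J(\Theta;M)-o_P(1)$. By continuity and compactness, $\Pi\hat M_1$ stays away from zero.

\emph{Separate PCA.} Let
\[
\beta_i(\lambda)=\max_{0\le\chi\le1}\bigl\{\sqrt{1+\lambda\chi}+s_i\sqrt{1-\chi}\bigr\}.
\]
For $\lambda>0$ the maximizer is $\chi_i(\lambda)=(\lambda^2-\gamma_i)_+/\{\lambda(\lambda+\gamma_i)\}$, and $\beta_i(\lambda)>1$. We have $\beta_i(\lambda)>\beta_i(0)$ exactly when $\lambda>s_i$, and $\chi_2(\mu)/\{1+\mu\chi_2(\mu)\}=g_-(\mu)$.

Let the columns of $L_1$ and $L_2$ be eigenvectors of $\Lambda_x$ and $\Lambda_y$, with each column of $L_1$ in $\cS$ or orthogonal to it. For orthogonal loadings, use the loadings themselves. Index all these columns by $l=1,\dots,n$, with eigenvalues $\alpha_l$. Let $\chi_l$ and $\beta_l$ be the corresponding values of $\chi_i$ and $\beta_i$, and let $e_l$ be the standard basis of $\RR^n$. Take $M=\diag(\sqrt{\chi_l})$, and let $G$ and $\xi$ have columns $\sqrt{1+\alpha_l\chi_l}\,e_l$ and $s_i\sqrt{1-\chi_l}\,e_l$. Then $\Theta_{G+\xi}$ is diagonal, and
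\[
F(G+\xi)=\Phi_1:=\sum_l\phi(\beta_l).
\]

To compare this with $\Phi_0$, take any $M'$ with $\Pi M'_1=0$. By Lemma~\ref{lem:J}(b,c), $\Phi(M')$ is a sum of two terms $F(G'+\xi')$, one for each dataset. In the first term we may replace the eigenvalues of $\Lambda_x$ on $\cS$ by zero. Let $a$ be a unit vector such that $M_i'a$ is orthogonal to the leading $j-1$ eigenvectors, and let $\alpha_{(j)}$ be the $j$th largest eigenvalue. With $\chi=\|M_i'a\|^2$,
\[
\|(G'+\xi')a\|\le\sqrt{1+\alpha_{(j)}\chi}+s_i\sqrt{1-\chi}\le\beta_i(\alpha_{(j)}).
\]
By the Courant--Fischer theorem this bounds the $j$th singular value. Hence $\Phi_0\le\Phi_1$. The inequality is strict if $\Lambda_x$ has an eigenvalue above $s$ on $\cS$, and in that case Lemma~\ref{lem:J}(c) completes the proof.

\emph{A perturbation.} Otherwise $\chi_l=0$ for all columns in $\cS$. Let $l=1$ be such a column. Let $w$ attain $\tau_-$ in \eqref{eq:tau}; for orthogonal loadings choose a column of $W$. Summing over the columns $c_l$ of $L_2$, put
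\[
\lambda=w^\top\Lambda_xw,\qquad b=\sum_l\sqrt{g_-(\alpha_l)}\,(w^\top\Sigma_{xy}c_l)\,e_l,\qquad\lambda'=\|b\|^2 .
\]
Then $s\lambda+\lambda'=\tau_->\gamma$, and $\lambda'>0$ because $\lambda\le s$. Replace the first column of $M_1$ by $\sqrt\epsilon\,L_1^\top w$. Replace the first columns of $G$ and $\xi$ by
\[
\sqrt{1+(\lambda-\lambda')\epsilon}\;e_1+\sqrt\epsilon\,b
\qquad\text{and}\qquad
\sqrt{\gamma(1-\epsilon)-(1+s)^2\lambda'\epsilon}\;e_1+(1+s)\sqrt\epsilon\,b .
\]
The constraints of Lemma~\ref{lem:J}(c) hold for the new $M$. For small $\epsilon>0$, the matrix $Z=G+\xi$ is triangular and $\Theta=Z^\top Z-I\succ0$. The first diagonal entry of $Z$ is
\[
z_1=1+s+\frac\epsilon2\Bigl\{\lambda-\lambda'-s-\frac{(1+s)^2\lambda'}s\Bigr\}+O(\epsilon^2).
\]
Since $\phi'(1+s)=2s(2+s)/(1+s)$,
\[
F(Z)-\Phi_1=\phi(z_1)-\phi(1+s)+(2+s)^2\lambda'\epsilon=\frac{2+s}{1+s}\,(\tau_--\gamma)\,\epsilon+O(\epsilon^2).
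\]
Thus $J(\Theta;M)\ge F(Z)>\Phi_0$ for small $\epsilon$.

\emph{The PO2PLS constraints.} The blocks $\Theta_{11}$ and $\Theta_{22}$ are diagonal, and $\Theta_{12}$ has a single nonzero row $a^\top$, its first. We work in the coordinates given by $V_1$ and $V_2$. For $x$, take the coordinate vectors as loadings, the first one being joint, and let $\sigma^2$ be the first diagonal entry of $\Theta_{11}$.

For $y$, choose $\tilde C$ with $r$ orthonormal columns, the first being $a/\|a\|$, such that $\tilde C^\top\Theta_{22}^{-1}\tilde C$ is diagonal. For orthogonal loadings $a$ lies along a coordinate axis, so coordinate vectors will do. If $r_y\ge r-1$, choose the columns successively: each must satisfy at most $2(r-1)<r+r_y$ linear equations. Put $\tilde\Sigma_u=(\tilde C^\top\Theta_{22}^{-1}\tilde C)^{-1}$. Then $\Theta_{22}-\tilde C\tilde\Sigma_u\tilde C^\top$ is positive semidefinite of rank $r_y$, and its spectral decomposition gives the specific part of $y$.

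Take $B=\diag(\|a\|/\sigma^2,0,\dots,0)$. The required variance of $h_1$ is $(\tilde\Sigma_u)_{11}-\|a\|^2/\sigma^2$. It is positive, because $\Theta\succ0$ implies $\|a\|^2/(\tilde\Sigma_u)_{11}=a^\top\Theta_{22}^{-1}a<\sigma^2$. So $\Theta$ is of PO2PLS form.\qed

\medskip
Corollary~\ref{cor:exact} follows from Theorems~\ref{th:lower} and~\ref{th:upper} and from \eqref{eq:tauorth}.

\subsection{Proof of Proposition \ref{pr:simple}}

Let $\bar u_l\in\RR^N$ contain the values of $u_l/\sqrt{N\mu_l}$, and let $\hat u$ be the unit left singular vector of $X_2$ that corresponds to $\mu_j$. Then $\langle\hat u,\bar u_j\rangle^2\to(\mu_j^2-\gamma_y)/\{\mu_j(1+\mu_j)\}=\mu_jg_-(\mu_j)$, and $\langle\hat u,\bar u_l\rangle\to0$ for $l\ne j$. For $\gamma_y>0$ this is the singular vector limit of \citet{BGN}. For $\gamma_y=0$ it follows from the consistency in operator norm of the sample covariance of $(u,y)$.

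Write $X_1=\sum_l\rho_l\sqrt{\lambda_l}\,\bar u_lW_l^\top+X'$, where $W_l$ is the $l$th column of $W$. The matrix $X'$ is independent of $\hat u$. Its rows are independent and normal, with covariance $N^{-1}(I+A)$ for a matrix $A$ of bounded rank and norm. Hence $\|X'^{\top}\hat u\|^2\to\gamma$ and $W^\top X'^{\top}\hat u\to0$. The vector of regression coefficients is proportional to $X_1^\top\hat u$. Its squared norm tends to $\lambda_jR_j^2+\gamma$, and its squared inner product with $W_j$ tends to $\lambda_jR_j^2$.\qed

\begin{thebibliography}{99}\small

\bibitem[Baik et~al.(2005)]{BBP} Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005), ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Annals of Probability}, 33, 1643--1697.

\bibitem[Bandeira et~al.(2023)]{BBvH} Bandeira, A.~S., Boedihardjo, M.~T., and van Handel, R. (2023), ``Matrix concentration inequalities and free probability,'' \emph{Inventiones Mathematicae}, 234, 419--487.

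\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN} Benaych-Georges, F., and Nadakuditi, R.~R. (2012), ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{Journal of Multivariate Analysis}, 111, 120--135.

\bibitem[Bhatia et~al.(2019)]{BJL} Bhatia, R., Jain, T., and Lim, Y. (2019), ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expositiones Mathematicae}, 37, 165--191.

\bibitem[Bolthausen(2014)]{Bolt} Bolthausen, E. (2014), ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Communications in Mathematical Physics}, 325, 333--366.

\bibitem[Cook et~al.(2010)]{CLC} Cook, R.~D., Li, B., and Chiaromonte, F. (2010), ``Envelope models for parsimonious and efficient multivariate linear regression,'' \emph{Statistica Sinica}, 20, 927--960.

\bibitem[Du et~al.(2026)]{DHL} Du, H., Hu, H., and Lepsveridze, S. (2026), ``Optimal spectral algorithms for correlated two-view models in high dimensions,'' arXiv:2605.19364.

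\bibitem[el~Bouhaddani et~al.(2021)]{PO2PLS} el Bouhaddani, S., Uh, H.-W., Jongbloed, G., and Houwing-Duistermaat, J. (2021), ``Statistical integration of heterogeneous data with PO2PLS,'' arXiv:2103.13490.

\bibitem[Hu and Wang(2026)]{HW} Hu, H., and Wang, X. (2026), ``Exact Stiefel optimization for probabilistic PLS: closed-form updates, error bounds, and calibrated uncertainty,'' arXiv:2605.11607.

\bibitem[Keup and Zdeborov\'a(2024)]{KZ} Keup, C., and Zdeborov\'a, L. (2024), ``Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions,'' arXiv:2407.03522.

\bibitem[L\'eger and Chatelain(2025)]{LC} L\'eger, V., and Chatelain, F. (2025), ``High-dimensional partial least squares: spectral analysis and fundamental limitations,'' arXiv:2512.15684.

\bibitem[Lehner(1999)]{Lehner} Lehner, F. (1999), ``Computing norms of free operators with matrix coefficients,'' \emph{American Journal of Mathematics}, 121, 453--486.

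\bibitem[Li(2025)]{Li} Li, Z. (2025), ``The algorithmic phase transition in correlated spiked models,'' arXiv:2511.06040.

\bibitem[Mergny and Zdeborov\'a(2025)]{MZ} Mergny, P., and Zdeborov\'a, L. (2025), ``Spectral thresholds in correlated spiked models and fundamental limits of partial least squares,'' arXiv:2510.17561.

\bibitem[Montanari and Zhou(2022)]{MZ22} Montanari, A., and Zhou, K. (2022), ``Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks,'' arXiv:2206.06526.

\bibitem[Montanari and Zhou(2024)]{MZ24} Montanari, A., and Zhou, K. (2024), ``Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?'' arXiv:2406.02970.

\bibitem[Paul(2007)]{Paul} Paul, D. (2007), ``Asymptotics of sample eigenstructure for a large dimensional spiked covariance model,'' \emph{Statistica Sinica}, 17, 1617--1642.

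\bibitem[Tabanelli et~al.(2025)]{TMZK} Tabanelli, H., Mergny, P., Zdeborov\'a, L., and Krzakala, F. (2025), ``Computational thresholds in multi-modal learning via the spiked matrix-tensor model,'' arXiv:2506.02664.

\bibitem[Tipping and Bishop(1999)]{TB} Tipping, M.~E., and Bishop, C.~M. (1999), ``Probabilistic principal component analysis,'' \emph{Journal of the Royal Statistical Society, Series B}, 61, 611--622.

\end{thebibliography}

\end{document}
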